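# The Exact Price of Defending Against Gradient Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients shared in federated learning can reveal the inputs that produced them. We determine the optimal trade-off between reconstruction and utility, over all defenses and all attacks, for inputs on the unit sphere of large dimension $m$. Suppose no attack may achieve squared error below $D$, except with exponentially small probability, and put $q=1-D$. For a wide network with tangent kernel $\kappa$, the least squared error of a defended single-sample gradient is $\kappa(1)-\kappa(q)$. The least variance with vanishing bias is $\kappa(1/q)-\kappa(1)$. For every fixed batch size, noisy mixing of the inputs followed by debiasing is optimal.

We also find the cost in test error, over all interactive protocols, for learning a harmonic polynomial of degree $k$. With one sample per client, protection multiplies the effective sample size by exactly $q^k$. With $m^\beta$ samples per client, the factor is $q^{k-1}$ for $0<\beta<k-1$ and integer $1/q$, and it is $1$ for $\beta>k-1$.

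## 1 Introduction

In Federated Learning (FL), clients train a common model by exchanging gradients and keep their data to themselves (McMahan et al., 2017). Gradient reconstruction attacks show that the gradients can be enough to recover the data (Zhu et al., 2019; Geiping et al., 2020). Clients therefore perturb what they send, and training suffers. How much utility must be lost, and which defense loses the least?

Chen, Gürsoy and Lei (2024) study this question for diagonal Gaussian noise and for pruning. They maximize a Bayesian Cramér–Rao bound on the reconstruction error under a one-step utility budget. They note that the bound is not tight, and leave sharper bounds and other defenses open.

We answer the question for high-dimensional spherical data, with no restriction on the defense or the attack. Our contributions are:

- **The optimal defense.** For wide networks and every fixed batch size, we find the exact trade-off between reconstruction error, gradient bias and gradient variance. A form of noisy mixup attains it (Theorem 1).
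- **The effect of batch size.** For batches of size $m^\beta$, gradient components of degree below $\beta+1$ can be released at no cost. A component of higher degree $k$ keeps at most a fraction $q^{k-1}$ of its energy. This is sharp for integer $1/q$ (Theorem 2).
- **The cost in test error.** We find the minimax risk of polynomial regression over all interactive protocols, including its constant (Theorem 3). The cost is a constant factor, whereas Gaussian gradient noise must inflate a single gradient's variance by order $m^{k-1}$ (Proposition 1).

Section 2 gives the setting, Section 3 the results and the algorithm, and Section 4 some examples. The proofs are in Appendix A.

### 1.1 Related Works

Our security notion is an asymptotic form of the reconstruction robustness of Balle et al. (2022). Bhowmick et al. (2018) prevent reconstruction through local differential privacy with a large budget $\epsilon$. Their variance overhead is of order $d/\epsilon$ for $d$ parameters. Cairney-Leeming et al. (2026) locate a reconstruction transition for private linear regression at a budget of order $m$. Liu et al. (2025) bound the reconstruction error of two-layer networks under several particular defenses. These results concern differentially private mechanisms or specified defenses. Our lower bounds assume only that reconstruction fails.

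Wang et al. (2023) reconstruct data from the moment tensors contained in a gradient. Iurada et al. (2025) show that unperturbed random-feature models permit reconstruction when the parameter count exceeds the sample size times the dimension. Our threshold $m^k\approx Bm$ for batch size $B$ has the same form, and holds against every defense.

The ingredients of our defense are known. Mixup (Zhang et al., 2018) has been used for privacy by Lee et al. (2019) and Huang et al. (2020). Carlini et al. (2021) broke the latter scheme, which publishes many mixtures of each image. Our defense mixes the batch once. Cesa-Bianchi et al. (2011) and Dufraiche et al. (2026) remove the bias caused by noisy inputs. What we add is optimality and the exact cost.

The proofs use independent posterior samples, as in statistical physics, and an averaging argument like that of the Johnson bound. They also use a spectral truncation in the spirit of de la Vega et al. (2005). Our treatment of interaction follows the Fisher information method of Barnes et al. (2020).

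## 2 Preliminaries

**Notations.** Limits are taken as $m\to\infty$. Tensors carry the Euclidean norm, and $[z]=z/\|z\|$, with $[0]$ any fixed unit vector. A *unit Gaussian* has law $\mathcal N(0,I_m/m)$. For an input $x_i$, its *lift* is $\xi_i=\rho_ix_i$, where $\rho_i$ is the norm of an independent unit Gaussian. The lift of a uniform point of $S^{m-1}$ is a unit Gaussian. We fix $D\in(0,1)$ and write
$$q=1-D,\qquad s=\lfloor1/q\rfloor .$$

### 2.1 Federated Learning and Gradient Reconstruction Attacks

A client holds inputs $x_1,\dots,x_B$, the rows of a matrix $X$. Unless stated otherwise, they are independent and uniform on $S^{m-1}$. For a model $f_\Theta$, let $g(x)=\nabla_\Theta f_\Theta(x)\in\mathbb R^d$. The batch gradient is
$$G=\sum_{i=1}^B r_i\,g(x_i),$$
where $r_i$ is the derivative of the loss in the model output. For binary labels and a model initialized to output zero, $r_i=\pm1$ after scaling.

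A *defense* is any randomized map from the client's data to a message $M$, together with a gradient estimate $Y$ computed from $M$. An *attack* is any randomized map $R$ from messages to $\mathbb R^m$. It may depend on the model, the defense and the data distribution.

### 2.2 Wide Networks

**Assumption 1 (Tangent kernel).** There is a series $\kappa(t)=\sum_{k\ge0}a_kt^k$, with $a_k\ge0$ and $\kappa(1)<\infty$, such that
$$\varepsilon_m:=\sup_{x,x'\in S^{m-1}}\big|\langle g(x),g(x')\rangle-\kappa(\langle x,x'\rangle)\big|\to0 .$$

This is uniform convergence of the neural tangent kernel (Jacot et al., 2018). It holds with high probability for sufficiently wide random ReLU networks of any fixed depth (Xu and Zhu, 2024). For the two-layer networks of Section 4, width $\gg m$ suffices.

## 3 Methodology

### 3.1 The Reconstruction Error

Expected error is too weak a criterion once all defenses are allowed. A client could publish its raw data with probability $q$ and stay silent otherwise. Every attack would still have expected squared error at least $D$. We therefore bound the probability of success.

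**Definition 1.** Let
$$\gamma(D')=\max_i\sup_R\Pr\big(\|R(M)-x_i\|^2\le D'\big).$$
A sequence of defenses is *$D$-secure* if $\gamma(D')\le e^{-\Omega(m)}$ for every fixed $D'<D$.

Guessing zero gives error $1$. A $D$-secure defense forces expected error at least $D-o(1)$, which is the quantity bounded by Chen et al. (2024).

### 3.2 Training Utility

**Definition 2.** Let $\bar Y$ be the mean of $Y$ given the client's data. For $\lambda\in(0,1]$, put
$$\mathrm{Bias}^2=\tfrac1B\mathbb E\|\bar Y-G\|^2,\qquad \mathrm{Var}=\tfrac1B\mathbb E\|Y-\bar Y\|^2,\qquad L_\lambda=\mathrm{Bias}^2+\lambda\,\mathrm{Var}.$$

Thus $L_1$ is the mean squared error per sample. Smaller $\lambda$ describes a server that averages over $1/\lambda$ clients, which reduces variance but need not reduce bias.

### 3.3 Optimal Defense for a Fixed Batch Size

Fix $B$ and $r\in\mathbb R^B$. Define
$$\mathcal Q=\{Q\in\mathbb R^{B\times B}:0\preceq Q\preceq I,\ Q_{ii}\le q\text{ for all }i\},$$
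$$v_k=\sum_ir_ie_i^{\otimes k},\qquad \phi_\lambda(p)=\frac{\lambda(1-p)}{\lambda+(1-\lambda)p}.$$
With $\pi$ ranging over probability measures on $\mathcal Q$, and $\phi_\lambda$ acting on eigenvalues, let
$$\Lambda_\lambda=\inf_\pi\ \frac1B\sum_{k\ge0}a_k\Big\langle v_k,\ \phi_\lambda\big(\mathbb E_{Q\sim\pi}Q^{\otimes k}\big)v_k\Big\rangle .$$
This quantity depends on neither the input dimension nor the width.

**Theorem 1 (Optimal Defense).** *Under Assumption 1:*

1. *Every $D$-secure defense has $\liminf L_\lambda\ge\Lambda_\lambda$.*
2. *For every $\eta>0$, Algorithm 1, with parameters independent of $m$, is $D$-secure and has $\limsup L_\lambda\le\Lambda_\lambda+\eta$.*

Let $V^*$ be the infimum of $\limsup\mathrm{Var}$ over $D$-secure defenses whose bias tends to zero.

**Corollary 1.** *Let $r\in\{\pm1\}^B$.*

1. *If $B=1$, then $\Lambda_\lambda=\sum_ka_k\phi_\lambda(q^k)$. Moreover,*
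$$\Lambda_1=\kappa(1)-\kappa(q),\qquad V^*=\kappa(1/q)-\kappa(1),$$
*where the series $\kappa(1/q)$ may be infinite.*
2. *For every $B$, $\Lambda_\lambda\ge\sum_{k\ge1}a_k\phi_\lambda(q^{k-1})$ and $V^*\ge\sum_{k\ge1}a_k(q^{1-k}-1)$. If $1/q$ is an integer, $\Lambda_\lambda$ converges to its lower bound as $B\to\infty$.*

**Remark 1.** The proof of the lower bound in Theorem 1 needs only $\gamma(D')\to0$. It holds for every distribution of unit inputs with $XX^\top\to I$ in probability, and so for every distribution when $B=1$. Both parts hold if $X$ has bounded density relative to the uniform law. This covers conditioning on labels that depend on the inputs.

### 3.4 Optimal Defense for Large Batches

The degree-$k$ part of the gradient corresponds to the tensor $T_k=\sum_ir_ix_i^{\otimes k}$. The next lemma limits how much of it any secure message can carry.

**Lemma 1.** *Let the $r_i$ be independent of $X$ and i.i.d. from a fixed symmetric law of variance one. For a $D$-secure message $M$ and fixed $k$, put*
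$$p_k=\tfrac1B\,\mathbb E\big\|\mathbb E[T_k\mid M]\big\|^2\in[0,1].$$
*If $B=1$, then $\limsup p_k\le q^k$. If $B=O(m^\beta)$ with $0<\beta<k-1$, then $\limsup p_k\le q^{k-1}$.*

**Theorem 2 (Large Batches).** *Let $B\sim m^\beta$ for a non-integer $\beta>0$. Let the $r_i$ be independent uniform signs, independent of $X$. Suppose Assumption 1 holds with $B\varepsilon_m\to0$. Then every $D$-secure defense satisfies*
$$\liminf L_1\ge\sum_{k>\beta+1}a_k(1-q^{k-1}),$$
*and some $D$-secure defense satisfies*
$$\limsup L_1\le\sum_{k>\beta+1}a_k(1-sq^k).$$
*The two bounds coincide when $1/q$ is an integer.*

The matching defense adds Gaussian noise to the low-degree tensors. It estimates the other tensors from sums of $s$ inputs that share a label.

### 3.5 Optimal Federated Learning

We now measure the test error of the final model, allow any learning algorithm, and drop Assumption 1.

Fix $k\ge1$. Let $\Phi(x)\in\mathbb R^N$ list an orthonormal basis of the degree-$k$ spherical harmonics, so $N\sim m^k/k!$. There are $n$ independent samples
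$$y_i=\langle\theta,\Phi(x_i)\rangle+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,1),\qquad\|\theta\|\le1,$$
with $\zeta_i$ independent of $x_i$. Each client holds $B$ of them.

A *protocol* has finitely many rounds. In each round, a client selected from the transcript so far posts a message. The message may depend on its data, its private randomness and that transcript. Public randomness is allowed. The server computes $\hat\theta$ from the final transcript $M$. The protocol is $D$-secure if $M$ satisfies Definition 1 for all $n$ inputs, uniformly in $\theta$. Its worst-case excess test error is
$$\mathrm{Risk}=\sup_\theta\mathbb E\|\hat\theta-\theta\|^2 .$$

**Theorem 3 (Optimal Learning).** *Let $n/N\to\infty$, and put*
$$p=\begin{cases}q^k,&B=1,\\ q^{k-1},&B\sim m^\beta,\ 0<\beta<k-1,\\ 1,&B\sim m^\beta,\ \beta>k-1.\end{cases}$$
*Every $D$-secure protocol has*
$$\mathrm{Risk}\ge(1-o(1))\frac{N}{np}.$$
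*For every $\eta>0$, a $D$-secure two-stage protocol has $\mathrm{Risk}\le(1+\eta+o(1))N/(np')$. Here $p'=p$ in the first and third cases, and $p'=sq^k$ in the second.*

In the second case, $p'=p$ for integer $1/q$, and $p'>p/2$ always. Secure aggregation merges clients into a larger one, so the theorem also says how many samples must be pooled before protection is free.

**Remark 2.** The lower bounds in Theorems 2 and 3 need only $\gamma(D')=m^{-\omega(1)}$. The one exception is degree $k=2$ with $0<\beta<1$.

Gaussian gradient noise is far from this optimum, whatever fixed covariance it uses. A sample with unit residual has gradient $\Phi(x)$, of squared norm $N$.

**Proposition 1.** *Let $k\ge2$ and $M=\Phi(x)+\mathcal N(0,\Sigma)$, where $\Sigma$ does not depend on $x$. If $\operatorname{tr}\Sigma=o(Nm^{k-1})$, some attack has error $o(1)$ with probability at least $1/2-o(1)$.*

### 3.6 Algorithm Design

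**Algorithm 1: Debiased Noisy Mixing**

**Input:** the batch, a law $\pi$ on $\mathcal Q$, an integer $K$, and finitely many pairs $(\alpha_l,c_l)\in\mathbb R\times\mathbb R^B$ with $\|c_l\|\le1$.

1. Draw $Q\sim\pi$. Let $\Xi$ be the matrix of lifted inputs.
2. Set $Z=Q^{1/2}\Xi+(I-Q)^{1/2}W$, where $W$ has independent unit Gaussian rows.
3. With a fresh copy $W'$ of $W$, set $X'=Q^{1/2}Z+(I-Q)^{1/2}W'$.
4. With fresh unit Gaussians $w_l$, compute $\sum_l\alpha_l\,g\big(\big[X'^\top c_l+\sqrt{1-\|c_l\|^2}\,w_l\big]\big)$.
5. Repeat Steps 3–4 a total of $K$ times, and return the average $Y$.

The output depends on the inputs only through $(Q,Z)$. The signed weights $\alpha_l$ correct the bias. They are chosen in Appendix A.2 from $\kappa,r,\pi,\lambda$ and the target accuracy. The number of backward passes does not grow with dimension or width.

## 4 Examples

Let $f(x)=H^{-1/2}\sum_{j\le H}\pm\sigma(\langle w_j,x\rangle)$, with trainable weights $w_j\sim\mathcal N(0,I_m)$ and fixed signs. Then $\kappa(t)=t\,\mathbb E[\sigma'(U)\sigma'(U')]$, where $U,U'$ are standard normal with correlation $t$.

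Suppose $\sigma'$ has bounded variation. As a function of $w$, the product $\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle)$ is then a bounded signed mixture of indicators of intersections of two halfspaces. These sets have VC dimension $O(m)$, so $\mathbb E\varepsilon_m=O(\sqrt{m/H})$.

### 4.1 ReLU

Here $\kappa(t)=t/4+t\arcsin(t)/(2\pi)$. For $D=1/2$, the optimal relative errors are:

| Batch size | Least $L_1/\kappa(1)$ |
|---|---|
| $B=1$ | $2/3$ |
| $B\sim m^\beta$, $0<\beta<1$ | $1/3$ |
| $B\sim m^\beta$, $1<\beta<2$ | $1/3-1/(2\pi)$ |

The series has radius of convergence $1$. Hence $V^*=\infty$ for every $D>0$ and every fixed $B$. No secure defense for these networks has both vanishing bias and bounded variance.

### 4.2 GELU

Gaussian integration gives
$$\kappa(t)=\frac t4+\frac t{2\pi}\Big(\arcsin\frac t2+\frac t{\sqrt{4-t^2}}+\frac t{(4-t^2)^{3/2}}\Big).$$
The series converges for $|t|<2$ and diverges at $2$. For a single sample, vanishing bias and bounded variance are therefore possible exactly when $D<1/2$.

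## 5 Discussion

In these models, the cost of preventing reconstruction is set by the polynomial degree of the gradient and by the batch size. It does not grow with the width.

The results have limits. They are asymptotic, and the defenses rely on the high entropy of the inputs. Natural images can be denoised or demixed far better than uniform points. The guarantee is weaker than differential privacy and does not hide membership. The attacks behind the lower bounds use the posterior, need not be efficient, and may succeed with small probability. For growing batches, the exact constant at non-integer $1/q$ and the behavior at $B\asymp m^{k-1}$ remain open.

## A MISSING PROOFS

### A.1 Two Auxiliary Lemmas

**Lemma 2.**

*(a) Suppose that, given $M$, the lift $\xi_i$ is Gaussian with covariance $\sigma^2I/m$, where $\sigma^2\ge D$. For $D'<D$, every attack has error at most $D'$ with probability $e^{-\Omega(m)}$, with constants depending only on $D,D'$.*

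*(b) Suppose part of a message is $a+\mathcal N(0,I)$, where $a$ depends on the data and $\|a\|^2\le t$. If an attack succeeds with probability $\gamma_0$ when $a$ is replaced by zero, it succeeds with probability at most $\sqrt{e^t\gamma_0}$ on the true message.*

*Proof.* (a) Choose $\delta>0$ with $\sqrt{D'}+\delta<\sqrt D$. Success implies $|\rho_i-1|>\delta$ or $\|R(M)-\xi_i\|\le\sqrt{D'}+\delta$. By Anderson's inequality, a ball has the largest Gaussian measure when centered at the mean. Chi-square concentration now bounds both events.

(b) The likelihood ratio between the two experiments has second moment at most $e^t$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** *Suppose an attacker forms, from $M$ and its own randomness, at most $K$ subspaces of dimension at most $\ell$. For $0<\delta<D$, the probability that the projection of $x_i$ onto one of them has squared norm at least $q+2\delta$ is at most*
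$$K(3/\sqrt\delta)^\ell\,\gamma(D-\delta).$$

*Proof.* The unit ball of each subspace has a $\sqrt\delta$-net of size at most $(3/\sqrt\delta)^\ell$. On the stated event, some net point $z$ has
$$\|x_i-z\|^2\le1-(q+2\delta)+\delta=D-\delta .$$
The attacker outputs a uniformly chosen net point. ∎

### A.2 Proof of Theorem 1

**Step 1: Test functions.** Let $\mathcal F$ be the Hilbert space of sequences $u=(u_k)$ of symmetric $k$-tensors over $\mathbb R^B$, with inner product $\sum_ka_k\langle u_k,u_k'\rangle$. Indices with $a_k=0$ are omitted.

For $\|c\|\le1$, let $\hat c=(c^{\otimes k})_k$. The span $\mathcal F_0$ of these elements is dense. Indeed, an element orthogonal to all of them defines a power series vanishing on the unit ball.

For $u=\sum_l\alpha_l\hat c_l$, define the bounded function
$$h_u(X)=\sum_l\alpha_l\,\mathbb E_w\,g\big(\big[X^\top c_l+\sqrt{1-\|c_l\|^2}\,w\big]\big),$$
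where $w$ is a unit Gaussian. We regard $u$ as a formal sum, so $u\mapsto h_u$ is linear. For $v=\sum_ir_i\hat e_i=(v_k)$, we have $h_v=G$.

Suppose $XX^\top$ and $X'X'^\top$ tend to $I$ in probability, and $XX'^\top$ tends in law to $\Gamma$. Then
$$\mathbb E\langle h_u(X),h_{u'}(X')\rangle\to\sum_ka_k\langle u_k,\mathbb E[\Gamma^{\otimes k}]u_k'\rangle. \tag{1}$$
To see this, take $u=\hat c$ and $u'=\hat c'$, with independent copies of $w$. The vectors inside the brackets have norms tending to one, and inner product $c^\top XX'^\top c'+o_{\Pr}(1)$. Assumption 1 and continuity of $\kappa$ give the limit $\mathbb E\kappa(c^\top\Gamma c')$. Bilinearity gives (1).

**Step 2: A secure defense determines a law $\pi$.** Pass to a subsequence along which $L_\lambda$ tends to its lower limit. Let $X'$ be an independent copy of $X$ given $M$.

The matrix $S=\mathbb E[X^\top X\mid M]$ has trace $B$. Let $P$ project onto its eigenspaces with eigenvalues above $\delta$. Then $P$ is a function of $M$ and has rank at most $B/\delta$. Also,
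$$\mathbb E\|XX'^\top-XPX'^\top\|^2=\mathbb E\operatorname{tr}\big(((I-P)S)^2\big)\le\delta B. \tag{2}$$

Put $Q_m=XPX^\top$, so $0\preceq Q_m\preceq XX^\top$. For each fixed small $\delta$, Lemma 3 gives
$$\Pr\big(\max_i(Q_m)_{ii}\ge q+2\delta\big)\to0 .$$
This remains true if $\delta=\delta_m$ tends to zero slowly enough. Along a further subsequence, $XX'^\top$ tends in law to some $\Gamma$, and the law of $Q_m$ tends to some $\pi$ on $\mathcal Q$.

Let $A$ act on $\mathcal F$ by $A_k=\mathbb E_\pi Q^{\otimes k}$, so $0\preceq A\preceq I$. For a tensor $u_k$, conditional independence and Jensen's inequality give
$$\mathbb E\langle u_k,(XPX'^\top)^{\otimes k}u_k\rangle=\mathbb E\big\|\mathbb E[(PX^\top)^{\otimes k}u_k\mid M]\big\|^2\le\mathbb E\langle u_k,Q_m^{\otimes k}u_k\rangle .$$
All entries of these $B\times B$ matrices are bounded. By (2), the limit of this inequality is $\langle u_k,\mathbb E[\Gamma^{\otimes k}]u_k\rangle\le\langle u_k,A_ku_k\rangle$. Therefore (1) gives
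$$\lim\mathbb E\big\|\mathbb E[h_u(X)\mid M]\big\|^2\le\langle u,Au\rangle\qquad(u\in\mathcal F_0). \tag{3}$$

**Step 3: The lower bound.** Expanding Definition 2 gives
$$BL_\lambda=\mathbb E\|G\|^2-2\mathbb E\langle Y,G\rangle+\lambda\mathbb E\|Y\|^2+(1-\lambda)\mathbb E\|\bar Y\|^2. \tag{4}$$
Take $u'\in\mathcal F_0$ and set $u=(v-(1-\lambda)u')/\lambda$. Then $G=\lambda h_u+(1-\lambda)h_{u'}$, so
$$\mathbb E\langle Y,G\rangle=\lambda\,\mathbb E\langle Y,\mathbb E[h_u\mid M]\rangle+(1-\lambda)\,\mathbb E\langle\bar Y,h_{u'}\rangle .$$
Complete the two squares in (4), and apply (1) and (3):
$$\lim BL_\lambda\ge\|v\|^2-\lambda\langle u,Au\rangle-(1-\lambda)\|u'\|^2 .$$
Put $u^*=(\lambda I+(1-\lambda)A)^{-1}v$. By density we may let $u'\to Au^*$, and then $u\to u^*$. The right side tends to
$$\|v\|^2-\langle v,Au^*\rangle=\langle v,\phi_\lambda(A)v\rangle\ge B\Lambda_\lambda .$$

**Step 4: The upper bound.** Take any $\pi$, with its operator $A$. Run Algorithm 1 with $u=\sum_l\alpha_l\hat c_l$. Given $(Q,Z)$, the lift $\xi_i$ is Gaussian with covariance $(1-Q_{ii})I/m$. Since $1-Q_{ii}\ge D$, Lemma 2(a) gives security, uniformly in the parameters.

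We have
$$X'=Q\Xi+Q^{1/2}(I-Q)^{1/2}W+(I-Q)^{1/2}W'.$$
Hence $X'X'^\top\to I$. Up to $o_{\Pr}(1)$, the other matrices of inner products are:

- $Q$, between $X$ and $X'$;
- $Q$, between two draws of $X'$ from the same $(Q,Z)$;
- $Q\tilde Q$, between draws from two independent runs on the same $X$, where $\tilde Q$ is an independent copy of $Q$.

Since $\mathbb E(Q\tilde Q)^{\otimes k}=A_k^2$, equations (1) and (4) give
$$\limsup BL_\lambda\le\|v\|^2-2\langle v,Au\rangle+\lambda\langle u,Au\rangle+(1-\lambda)\|Au\|^2+O_u(1/K).$$
At $u=u^*$, the first four terms sum to $\langle v,\phi_\lambda(A)v\rangle$. Choose $\pi$ nearly optimal, then $u\in\mathcal F_0$ close to $u^*$, and then $K$ large. ∎

### A.3 Proof of Corollary 1

First, $V^*=\sup_\lambda\Lambda_\lambda/\lambda$. The inequality $\ge$ follows from part 1 of Theorem 1. If the supremum is finite, apply part 2 with $\eta=\lambda^2$, and let $\lambda\to0$ slowly with $m$. Security is preserved because it is uniform in the parameters. The bias vanishes, and the limiting variance is at most the supremum. Note also that $\phi_\lambda(p)/\lambda$ increases to $1/p-1$ as $\lambda\downarrow0$.

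The function $\phi_\lambda$ is decreasing and convex. For $B=1$, the point mass at $q$ is therefore optimal. This proves part 1.

For general $B$ and $k\ge1$, write $\circ$ for the entrywise product. The Schur product theorem gives $Q^{\circ(k-1)}\circ(I-Q)\succeq0$. Thus
$$\langle v_k,Q^{\otimes k}v_k\rangle=r^\top Q^{\circ k}r\le q^{k-1}B .$$
Since $\|v_k\|^2=B$, Jensen's inequality for the spectral measure of $A_k$ gives the lower bound on $\Lambda_\lambda$. The bound on $V^*$ follows.

Now let $1/q=s$. Discard fewer than $s$ indices from each label class, and partition the rest of the class uniformly into groups of size $s$. Let $Q_{ij}=1/s$ within groups, and zero elsewhere.

Consider a class with $n_0$ retained indices. An entry of $A_kv_k$ indexed within it equals $\pm q^{k-1}$ times the probability that its indices share a group. For $j$ distinct indices, this probability is at most $(s/n_0)^{j-1}$, and there are $O_k(n_0^j)$ such entries. Entries involving both classes vanish. The entries with $j=1$ agree with those of $q^{k-1}v_k$. Summing over $j\ge2$ and the discarded indices gives
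$$\|A_kv_k-q^{k-1}v_k\|^2=O_{k,s}(1).$$
As $\phi_\lambda$ is Lipschitz, $\langle v_k,\phi_\lambda(A_k)v_k\rangle/B\to\phi_\lambda(q^{k-1})$. Dominated convergence in $k$ finishes the proof. ∎

### A.4 Proof of Lemma 1

We have $\mathbb E\|T_k\|^2=B$, so $p_k\le1$. Replacing each $r_i$ by $r_i\mathbf 1\{|r_i|\le b\}$ in $T_k$ changes $\sqrt{p_k}$ by at most $(\mathbb Er_1^2\mathbf 1\{|r_1|>b\})^{1/2}$. So we may assume $|r_i|\le b$ and $\mathbb Er_i^2\le1$, and let $b\to\infty$ at the end.

Let $(X',r')$ be an independent copy of $(X,r)$ given $M$. An attacker can sample it. With $\Gamma_{ij}=\langle x_i,x_j'\rangle$,
$$Bp_k=\mathbb E\sum_{i,j}r_ir_j'\,\Gamma_{ij}^k .$$
The two copies are exchangeable, and $2|r_ir_j'|\le r_i^2+r_j'^2$. Hence, for $f\ge0$,
$$\mathbb E\sum_{i,j}|r_ir_j'|f(\Gamma_{ij})\le\mathbb E\sum_ir_i^2\sum_jf(\Gamma_{ij}). \tag{5}$$

Fix $0<\delta<D/3$. Call an event *negligible* if its probability is $m^{-\omega(1)}$. All sums here are polynomially bounded, so we may discard polynomially many events with uniformly negligible probability.

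**Step 1: No overlap exceeds $q+3\delta$.** Let $\alpha=\Pr(\Gamma_{ij}>q+3\delta)$ and $\ell=\lceil4/\delta\rceil$. Given $M$, independently draw $y^1,\dots,y^\ell$ from the posterior of $x_i$, and $z^1,\dots,z^\ell$ from that of $x_j$. Apply Jensen's inequality once for each family and once for $M$. It shows that all $\ell^2$ products $\langle y^a,z^{a'}\rangle$ exceed $q+3\delta$ with probability at least $\alpha^{\ell^2}$.

Each of the $2\ell$ vectors can be viewed as the true input, and the others as the attacker's samples. By Lemma 3, outside an event of probability $2\ell(3/\sqrt\delta)^\ell\gamma(D-\delta)$, each has squared projection at most $q+2\delta$ on the span of the rest of its family. In that case the average $\bar y$ satisfies
$$\|\bar y\|^2=\frac1\ell+\frac1\ell\sum_a\langle y^a,\bar y-y^a/\ell\rangle\le\frac2\ell+\sqrt{q+2\delta}\,\|\bar y\|\le\frac2\ell+\frac{q+2\delta+\|\bar y\|^2}2 .$$
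So $\|\bar y\|^2\le q+3\delta$, and likewise for $\bar z$. Then $\langle\bar y,\bar z\rangle\le q+3\delta$, and not all the products can exceed this value. Therefore
$$\alpha^{\ell^2}\le2\ell(3/\sqrt\delta)^\ell\gamma(D-\delta).$$
The same argument applies to $-\Gamma_{ij}$. Thus $|\Gamma_{ij}|>q+3\delta$ is negligible. For $B=1$, this gives $p_k\le(q+3\delta)^k+o(1)$.

**Step 2: The case $k=2$.** Here $B=o(m)$. The standard singular value bound for Gaussian matrices gives $\|X'\|_{\rm op}^2\le1+\delta$ outside a negligible event. Apply Lemma 3 to the row space of $X'$. Since $(3/\sqrt\delta)^Be^{-\Omega(m)}$ is negligible, we may assume
$$\sum_j\Gamma_{ij}^2\le(1+\delta)(q+2\delta)\quad\text{for all }i .$$
By (5), $p_2\le(1+\delta)(q+2\delta)+o(1)$.

**Step 3: Small overlaps cancel when $k\ge3$.** Put $\tau=1/\log^2m$ and $\psi(t)=t^k\chi(t)$. Here $\chi=1$ on $[-\tau,\tau]$, $\chi=0$ outside $[-2\tau,2\tau]$, and $\chi$ is linear in between. Then $\psi$ is $O(1)$-Lipschitz and $|\psi(t)|\le2\tau t^2$. We claim that, outside a negligible event,
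$$\sup_{z\in S^{m-1}}\Big|\sum_jr_j'\,\psi(\langle z,x_j'\rangle)\Big|\le2\delta. \tag{6}$$
This concerns only the marginal law of $(X',r')$, which is that of $(X,r)$.

Fix $z$, and put $\omega=m/(8\tau)$. The density of $t=\langle z,x_j'\rangle$ is at most $C\sqrt m\,e^{-(m-3)t^2/2}$. By symmetry of $r_j'$ and the inequality $\cosh a\le1+a^2e^{|a|}$,
$$\mathbb Ee^{\omega r_j'\psi(t)/b}\le1+\omega^2\,\mathbb E\big[t^{2k}e^{mt^2/4}\big]\le1+C\omega^2m^{-k}.$$
Since $\beta<k-1$, we have $B\omega^2m^{-k}=o(m)$. So the sum at $z$ exceeds $\delta$ in absolute value with probability at most
$$2\exp\big(-\delta m\log^2m/(8b)+o(m)\big).$$
The sum is $O(bB)$-Lipschitz in $z$. A union bound over a net of size $e^{O(m\log m)}$ proves (6).

Apply (6) at each $z=x_i$, and apply (5) to the remainder $|t^k-\psi(t)|\le|t|^k\mathbf 1\{|t|>\tau\}$. This gives
$$p_k\le2b\delta+\frac1B\,\mathbb E\sum_ir_i^2\sum_{j:\,|\Gamma_{ij}|>\tau}|\Gamma_{ij}|^k+o(1). \tag{7}$$

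**Step 4: The remaining overlaps.** Outside a negligible event, distinct rows of $X'$ have inner products at most $m^{-1/3}$ in absolute value. Let $P_J$ project onto the span of the rows indexed by $J$. Gershgorin's theorem gives
$$\sum_{j\in J}\Gamma_{ij}^2\le(1+m^{-1/12})\|P_Jx_i\|^2\qquad\text{whenever }|J|\le m^{1/4}. \tag{8}$$

For each $i$, at most $2/\tau^2$ indices have $|\Gamma_{ij}|>\tau$. Otherwise a subset of $\lfloor2/\tau^2\rfloor+1$ of them would violate (8). So (8) applies to this whole set. Since $k\ge3$, the indices with $\tau<|\Gamma_{ij}|\le\delta$ contribute at most $2\delta$ to the inner sum in (7).

The set $J=\{j:|\Gamma_{ij}|>\delta\}$ has size at most $2/\delta^2$. There are polynomially many sets of this size, and the attacker can list all their spans. By Lemma 3, we may assume $\|P_Jx_i\|^2\le q+2\delta$. Step 1 and (8) then give
$$\sum_{j\in J}|\Gamma_{ij}|^k\le(q+3\delta)^{k-2}\sum_{j\in J}\Gamma_{ij}^2\le(q+3\delta)^{k-1}$$
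for large $m$. Hence $\limsup p_k\le(q+3\delta)^{k-1}+2(b+1)\delta$.

In each of the three cases, let $\delta\to0$. ∎

### A.5 Proof of Theorem 2

For a given message, $L_1$ is minimized by $Y=\mathbb E[G\mid M]$. The minimum is $(\mathbb E\|G\|^2-\mathbb E\langle G,G'\rangle)/B$, where $G'$ is an independent copy of $G$ given $M$. By Assumption 1,
$$\min_YL_1=\sum_ka_k(1-p_k)+O(B\varepsilon_m). \tag{9}$$
The lower bound follows from Lemma 1 and Fatou's lemma.

**The defense.** Using the labels alone, split each label class into groups $J$ of size $s$. Leftover samples form singletons. Write $r_J$ for the common label. With independent unit Gaussians $w_J$, release the labels and the vectors
$$z_J=\sum_{i\in J}\xi_i+\sqrt{1/q-|J|}\;w_J. \tag{10}$$
For each $k<\beta+1$, also release $T_k$ with independent Gaussian noise of variance $B/(m^k\log m)$ in every entry.

**Security.** Fix a target in group $J$, and reveal all labels and all data outside $J$. Given $z_J$, the lift of the target is $\mathcal N(qz_J,DI/m)$. After the tensor noise is rescaled to unit variance, the contribution of $J$ to the tensors has squared norm at most
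$$\sum_{k<\beta+1}\frac{s^2m^k\log m}{B}=o(m).$$
The two parts of Lemma 2 give security.

**Utility.** For $k<\beta+1$, the noise has total variance $B/\log m$, so $p_k\to1$. For larger $k$, put $\hat T_k=\sum_Jr_Jz_J^{\otimes k}$. Then
$$\mathbb E\langle T_k,\hat T_k\rangle=B+o(B),\qquad \mathbb E\|\hat T_k\|^2=\frac{B}{sq^k}+o(B).$$
The main terms come from $\mathbb E\langle x_i,z_J\rangle^k\to1$ for $i\in J$, and from $\mathbb E\|z_J\|^{2k}\to q^{-k}$.

In each formula, the cross terms involve independent vectors. Given the labels, their expectations equal a common $o(1)$ factor times a product of signs. The sum of these products is $O(B)$ in $L^1$, because $|\sum_Jr_J|\le|\sum_ir_i|+s$. So the cross terms contribute $o(B)$.

Since $\hat T_k$ is a function of $M$, Cauchy–Schwarz gives
$$p_k\ge\frac{(\mathbb E\langle T_k,\hat T_k\rangle)^2}{B\,\mathbb E\|\hat T_k\|^2}\to sq^k .$$
Substitute into (9) and use dominated convergence. ∎

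### A.6 Proof of Theorem 3

We use the standard description of spherical harmonics. Let $\Pi_j$ be the orthogonal projection onto traceless symmetric $j$-tensors, and put
$$\Phi_j(z)=\nu_j\,\Pi_jz^{\otimes j},\qquad \nu_j^2=\frac{m(m+2)\cdots(m+2j-2)}{j!}.$$
In an orthonormal basis of the range of $\Pi_j$, the coordinates of $\Phi_j$ are harmonic polynomials that are orthonormal on the sphere. We may take $\Phi=\Phi_k$. Then $\|\Phi(z)\|^2=N\|z\|^{2k}$ and $\nu_k^2\sim N$.

**Lower bound.** Fix $\theta$. The score of client $c$ is $S_c=\sum_{i\in c}\zeta_i\Phi(x_i)$. It equals $\nu_k\Pi_kT_k$ for the weights $r_i=\zeta_i$. Lemma 1, or the bound $p_k\le1$ in the third case, gives
$$\mathbb E_\theta\|\mathbb E_\theta[S_c\mid M]\|^2\le(p+o(1))NB .$$
This is uniform in $c$ and $\theta$, since the lemma applies to any sequence of choices.

Given any prefix of the transcript, the clients' data and private randomness remain independent across clients. This follows by induction, because each message depends on only one client's variables. So the martingale $\mathbb E_\theta[S_c\mid\text{prefix}]$ starts at zero and changes only when $c$ speaks. The martingales of distinct clients are therefore orthogonal. For $S=\sum_cS_c$,
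$$\mathbb E_\theta\|\mathbb E_\theta[S\mid M]\|^2\le(p+o(1))Nn. \tag{11}$$

We now use the Bayesian Cramér–Rao (van Trees) argument. Give $\theta$ the prior $\varpi$ whose coordinates are independent with density $\sqrt N\cos^2(\pi\sqrt Nt/2)$ on $|t|\le N^{-1/2}$. Then $\|\theta\|\le1$ and $\mathbb E\|\nabla\log\varpi\|^2=\pi^2N^2$.

We may assume $\|\hat\theta\|\le1$. Given the data, the law of $M$ does not depend on $\theta$. Integration by parts in $\theta$ therefore gives
$$N=\mathbb E\big\langle\hat\theta-\theta,\ S+\nabla\log\varpi(\theta)\big\rangle .$$
Replace $S$ by $\mathbb E[S\mid M,\theta]$, which has mean zero given $\theta$. Cauchy–Schwarz and (11) yield
$$\mathrm{Risk}\ge\frac{N^2}{(p+o(1))Nn+\pi^2N^2}=(1-o(1))\frac N{np}.$$

**The protocol.** Fix a small $\delta>0$ and a large $b$. Constants $C$ may depend on $k,q,\delta,b$. Constants in $O(b^{-2})$ depend only on $k,q$.

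A stage starts from a public estimate $\theta_0$ in the unit ball and uses $n'$ fresh samples. Put $\Delta=\theta-\theta_0$. Each residual $y_i-\langle\theta_0,\Phi(x_i)\rangle$ is rounded, randomly and without bias, to an adjacent point $r_i$ of $\delta\mathbb Z$. Then
$$\mathbb E[r_i\Phi(x_i)]=\Delta,\qquad\mathbb Er_i^2\le1+\delta^2+\|\Delta\|^2,\qquad\mathbb Er_i^4=O_k(1).$$
The last bound uses the hypercontractive inequality $\|f\|_4\le3^{k/2}\|f\|_2$ for degree-$k$ harmonics. It implies $\mathbb Er_i^2\mathbf 1\{|r_i|>b\}=O(b^{-2})$.

Using only these rounded residuals, each client forms groups with a common value $r_J$. It posts $r_J$ and the vector $z_J$ of (10). With $\mu=\mathbb E\rho_i^k\to1$, the server computes
$$\hat\Delta=\frac1{n'\mu}\sum_Jr_J\Phi(z_J).$$
Since $\Phi$ is harmonic, averaging $\Phi(z_J)$ over $w_J$ gives $\Phi(\sum_{i\in J}\xi_i)$. In particular, singleton terms are unbiased.

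*First stage.* Use $\theta_0=0$, $\lceil\delta n\rceil$ samples, and singletons only. For a singleton, $\|z_J\|$ is independent of $(x_i,r_i)$ by rotation invariance. So $\hat\Delta$ is an average of i.i.d. unbiased terms with fourth moment $O(N^2)$. Project it onto the unit ball to obtain the new $\theta_0$. The new error satisfies
$$\mathbb E\|\Delta\|^4\le C(N/n)^2=o(N/n). \tag{12}$$

*Second stage, first two cases.* Use the remaining $n'$ samples, and condition on the first stage. Let $s'=1$ if $B=1$, and $s'=s$ otherwise. Each client splits the samples with a given value $r_i\in[-b,b]$ into groups of size $s'$. All other samples are singletons. The output is $\hat\theta=\theta_0+\hat\Delta$.

**Conditional mean.** Fix a grid value $t\in[-b,b]$. We have $\Pr(r_i=t\mid x_i)=F_t(\langle\Delta,\Phi(x_i)\rangle)$, where $F_t$ is the standard Gaussian convolution of a tent function of height one. Thus $F_t$ is positive and $1$-Lipschitz.

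Since $\|\Delta\|\le2$, Chebyshev's inequality gives $\Pr(r_i=t)\ge\frac34\min_{|a|\le4}F_t(a)\ge1/C$. The density $f_t$ of $x_i$ given $r_i=t$, relative to the uniform law, therefore satisfies
$$f_t\le C,\qquad\|f_t-1\|_{L^2}\le C\|\Delta\|. \tag{13}$$
By Bessel's inequality, for $1\le j\le k$,
$$\big\|\mathbb E[\Pi_j\xi_i^{\otimes j}\mid r_i=t]\big\|\le C\|\Delta\|\,m^{-j/2}.$$

Expand $\Phi(\sum_{i\in J}\xi_i)$ into terms $\nu_k\Pi_k\bigotimes_i\xi_i^{\otimes k_i}$, where $\sum_ik_i=k$. A traceless symmetric tensor is traceless and symmetric in every subset of its indices, so $\Pi_k=\Pi_k\bigotimes_i\Pi_{k_i}$. The samples are independent given the residuals. Hence a term involving at least two samples has conditional mean of norm at most $C\|\Delta\|^2$. It follows that
$$\Big\|\mathbb E[\hat\Delta\mid r]-\frac1{n'}\sum_ir_i\,\mathbb E[\Phi(x_i)\mid r_i]\Big\|\le C\|\Delta\|^2 .$$
The summands are i.i.d. with mean $\Delta$. By (13) and Bessel's inequality, their second moment is at most $C+N\,O(b^{-2})$. Thus
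$$\mathbb E\big\|\mathbb E[\hat\Delta\mid r]-\Delta\big\|^2\le\frac{C+N\,O(b^{-2})}{n'}+C\|\Delta\|^4. \tag{14}$$

**Conditional variance.** Given $r$, the groups are independent, and $\mathbb E[\|z_J\|^{2k}\mid r]=q^{-k}+o(1)$ uniformly. For singletons this follows from independence. For larger groups it follows from the density bound in (13), since $\|z_J\|^{2k}\to q^{-k}$ in $L^1$ for uniform inputs. Also,
$$\mathbb E\sum_Jr_J^2\le n'\Big(\frac{\mathbb Er_1^2}{s'}+O(b^{-2})+o(1)\Big).$$
Indeed, if $s'>1$, then $B\to\infty$ and each client has at most $C$ leftover samples with $|r_i|\le b$. The conditional variance of $\hat\Delta$ is at most $(1+o(1))Nq^{-k}\sum_Jr_J^2/n'^2$. Combining these bounds with (12) and (14),
$$\mathrm{Risk}\le\frac N{(1-\delta)n}\Big(\frac{1+\delta^2}{s'q^k}+O(b^{-2})+o(1)\Big).$$
Taking $\delta$ small and $b$ large gives the claimed bound.

*Second stage, third case.* Samples with $|r_i|>b$ are posted as singletons. For the others, each client posts
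$$\sum_{i:\,|r_i|\le b}r_i\Phi(x_i)+\mathcal N\Big(0,\frac B{\log m}I_N\Big).$$
The server adds these vectors and the singleton terms $r_J\Phi(z_J)/\mu$, and divides by $n'$. The result is unbiased for $\Delta$. Each sample contributes second moment at most $N(\mathbb Er_1^2+O(b^{-2}))$. The Gaussian noise contributes $O(N/(n\log m))$ to the risk. This gives the bound with $p'=1$.

**Security.** Each sample is used in one stage only. Fix a target, and condition on earlier stages and on all rounded residuals of its stage. Reveal every sample outside its group. The remaining messages can then be simulated from the message involving that group.

- For a group of size greater than one, (13) increases the bound of Lemma 2(a) by at most a constant factor.
- For a singleton with $r_i=t$, the conditional density is at most $1/\Pr(r_i=t)$. These cases contribute at most $\sum_t\min\{\Pr(r_i=t),e^{-\Omega(m)}\}$. This is $e^{-\Omega(m)}$, because $\Pr(r_i=t)\le C/t^2$.
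- For a sample in a noisy sum, reveal all other samples. After rescaling the noise, its contribution has squared norm at most $b^2N\log m/B=o(m)$. Without that contribution, the attacker learns only $r_i$. Then (13) and Lemma 2(a), with $\sigma=1$, bound its success by $e^{-\Omega(m)}$. Lemma 2(b) handles the true message.

All these bounds are uniform in $\theta$. ∎

### A.7 Proof of Proposition 1

Since $Nm^{k-1}\asymp N^2/m$, we can choose $\delta\to0$ with $m\operatorname{tr}\Sigma/(\delta N^2)\to0$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $\operatorname{tr}\Sigma/(\delta N)$. Its rank is at most $\delta N$, so $\mathbb E\|P\Phi(x)\|^2\le\delta N$.

The attacker considers
$$f(z)=\frac1N\big\langle(I-P)M,\Phi(z)\big\rangle,\qquad z\in S^{m-1}.$$
For unit $z$, we have $\|\Pi_kz^{\otimes k}\|^2=N/\nu_k^2\to1$. Hence the signal part of $f$ is $\langle x,z\rangle^k+o_{\Pr}(1)$, uniformly in $z$.

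The map $\Phi$ is $k\nu_k$-Lipschitz on the sphere. By the Sudakov–Fernique inequality, the absolute value of the noise part has expected supremum
$$O\Big(\sqrt{m\operatorname{tr}\Sigma/(\delta N^2)}\Big)=o(1).$$
A maximizer of $|f|$ is therefore within $o_{\Pr}(1)$ of $x$ or $-x$. The attacker outputs it with a random sign. ∎
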